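# Noise-Tolerant Learning of Weighted Automata via Saddle-Point Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider learning a real function on strings of length $n$ from queries, when the function is within $\epsilon$ of a weighted automaton with $r$ states. The classical algorithms are exact when $\epsilon=0$. Under noise, the known bounds for their interpolation formula depend on conditioning or grow like $r^{O(\log n)}\epsilon$. We show that the right amplification factor is $n\sqrt r$. For bounded deterministic noise, we give a polynomial-time algorithm with membership and equivalence queries whose error on every binary string is at most $51n\sqrt r\,\epsilon$. For mean-square noise, we obtain the same order of average error under any input distribution, with one round of membership queries. Both algorithms only require each prefix–suffix matrix of the target to be close to rank $r$. For such targets, no learner with polynomially many queries can improve the factor by more than logarithms. For targets close to a single automaton, no polynomial-time learner can improve either exponent, assuming pseudorandom functions in $\mathrm{NC}^1$. Our hypotheses are tables of queried values, evaluated by solving a linear system. They are not themselves automata.

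## 1 Introduction

Weighted automata are among the most expressive classes that can be learned exactly from queries. They include deterministic automata and hidden Markov models, and their position-dependent version is the tensor train. Extending Angluin's algorithm [Ang87], the learners of [BV96, BBB+00] collect a few prefixes and suffixes, query their concatenations, and read off the automaton by linear algebra. This paper asks what remains possible when the answers are only approximately those of a small automaton.

The question arises whenever these algorithms are applied to real black boxes. Automata are extracted from recurrent networks, which are at best close to finite-state, by adding a numerical tolerance to the exact algorithms [WGY19, OWSH20]. In scientific computing, tensor cross interpolation uses the same formula to compress a function of many variables from a few evaluations [OT10]. There too the rank is only approximately small.

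The obstacle is error propagation. The classical hypothesis is a product of $n$ estimated matrices, each involving the inverse of a noisy block. An error made at one symbol can therefore be magnified at every later symbol. For worst-case noise, the best conditioning-free bound we know of is quasi-polynomial, and it is an existence result [Osi19]. This leaves two questions. Can an efficient learner keep its worst-case error within $\mathrm{poly}(n,r)\,\epsilon$? If so, what is the smallest possible factor?

**Our Contributions:** We answer the first question positively and determine both exponents in the second. The bounds below are for a binary alphabet.

- Under bounded deterministic noise, we learn in polynomial time with error $51n\sqrt r\,\epsilon$ on all strings. The hypothesis stores $O(nr^2)$ values, and no condition is placed on singular values or on the weights (Theorem 1).
- Under mean-square noise, we obtain average error $O(n\sqrt r\,\epsilon)$ for an arbitrary distribution, from random strings and one round of queries (Theorem 4).
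- For the targets these algorithms handle, every learner with $Q$ queries has amplification $\Omega(n\sqrt r/\log^{3/2}(nQ))$ (Theorem 5).
- If the target is close to a single automaton, an unbounded learner achieves amplification $2$. Under a standard cryptographic assumption, an efficient learner still cannot lower the exponent of $n$ or of $r$ (Theorem 6).

## 2 Preliminaries

We first fix notation and describe the models.

**Notations:** Matrices are bold capitals and vectors are bold lower-case letters. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The alphabet $\Sigma$ has $q\ge2$ symbols, and $n\ge 2$. For $f:\Sigma^n\to\mathbb R$ and $0\le k\le n$, the *unfolding* $f^{(k)}$ has rows $p\in\Sigma^k$, columns $s\in\Sigma^{n-k}$, and entries $f(ps)$. For lists of words $P,S$ and a word $w$, we write $f(PwS)$ for the matrix $[f(pws)]_{p\in P,s\in S}$. The vectors $f(pS)$ and $f(Ps)$ are defined likewise. Lists may be empty and may contain repetitions.

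Given $\lambda>0$, define the regularized volume of a matrix and the score of a candidate row by

$$
\mathrm{vol}(\mathbf A)=\det(\mathbf I+\lambda^{-2}\mathbf A^T\mathbf A),\qquad
\mathrm{sc}(\mathbf a;\mathbf A)=\min_{\mathbf c}\ \|\mathbf c\|^2+\lambda^{-2}\|\mathbf A^T\mathbf c-\mathbf a\|^2 .
$$

The leverage of row $j$ is $\mathrm{lev}_j(\mathbf A)=\mathbf A_{j:}(\lambda^2\mathbf I+\mathbf A^T\mathbf A)^{-1}\mathbf A_{j:}^T$. An empty matrix has volume $1$. Lemma 7 collects the facts we need about these quantities.

### 2.1 Problem Setup

A weighted automaton with $r$ states computes $g(x)=\boldsymbol\iota^T\mathbf A_{x_1}\cdots\mathbf A_{x_n}\boldsymbol\omega$, where the $\mathbf A_\sigma$ are real $r\times r$ matrices. In a tensor train the matrices may also depend on the position. In both cases every unfolding has rank at most $r$. Our target is an unknown $f:\Sigma^n\to[-1,1]$, and the learner is given $r$ and $0<\epsilon\le1$.

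**Noise Models:** We call $f$ *uniformly $(r,\epsilon)$-low-rank* if for every $k$ there is a function $g_k$ with $\operatorname{rank} g_k^{(k)}\le r$ and $|f-g_k|\le\epsilon$ everywhere. This holds if $f$ is an $r$-state automaton, or a rank-$r$ tensor train, plus arbitrary noise of magnitude at most $\epsilon$.

The second model is relative to a distribution $\mathcal D$ on $\Sigma^n$. Let $\mathcal D_k$ be the law of the spliced string $x_{<k}\,\sigma\,y_{>k}$, where $x,y\sim\mathcal D$ and the uniform symbol $\sigma$ are independent. We call $f$ *$(r,\epsilon)$-low-rank in mean square* if for every $1\le k<n$ there is $g_k$ with $\operatorname{rank} g_k^{(k)}\le r$ and $\mathbb E(f-g_k)^2\le\epsilon^2$ under both $\mathcal D_k$ and $\mathcal D_{k+1}$. This weaker condition permits rare large errors.

**Query Model:** A membership query at $x$ returns $f(x)$. An equivalence query submits a hypothesis $h$. A teacher with tolerance $\tau$ returns an arbitrary $x$ with $|h(x)-f(x)|>\tau$, and accepts if there is none. The ratio $\tau/\epsilon$ is the *amplification*. In the distributional version, the learner has membership queries and independent strings from $\mathcal D$.

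A hypothesis may be any circuit, and its size counts toward the running time. Our algorithms compute every quantity afresh from queried values by Gaussian elimination. Their bit complexity is therefore polynomial when the answers and parameters are rational.

## 3 Main Results

We present an algorithm for each noise model and then the lower bounds. Earlier work is discussed after the result it relates to.

### 3.1 Bounded Deterministic Noise

The algorithm keeps short lists of prefixes and suffixes, and predicts from the values of their concatenations. After a counterexample, it finds a prefix or suffix that the stored ones do not explain and stores it. If a list grows too long, it discards a redundant word.

**Tables.** The lists are attached to a *routing graph*, a directed acyclic multigraph with a start vertex and an end vertex. All other vertices are *inner*. Each vertex $v$ has a level $k(v)$, which is $0$ at the start and $n$ at the end. An arc $e=(u,v)$ carries a word $w_e$ of length $k(v)-k(u)\in\{0,1\}$. Every $x\in\Sigma^n$ is spelled by exactly one start-to-end path, and this path has $N$ arcs.

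For Algorithm 1, let $D=\lceil\log_2q\rceil$ and give the symbols distinct $D$-bit codes. Take hub vertices $0,\dots,n$. Between hubs $k-1$ and $k$, place two complete binary trees of depth $D-1$ whose arcs carry the empty word. The first has level $k-1$ and is directed away from its root, hub $k-1$. The second has level $k$ and is directed toward its root, hub $k$. For each symbol $\sigma$, an arc labeled $\sigma$ joins the two leaves addressed by the first $D-1$ bits of its code.

This graph has in-degrees and out-degrees at most $2$, fewer than $5nq$ arcs, and $N=n(2D-1)$. For $q=2$ it is a chain with two parallel arcs per position.

A *table* assigns to each inner vertex $v$ a list $P_v$ of prefixes of length $k(v)$ and a list $S_v$ of suffixes of length $n-k(v)$. The prefix list of the start and the suffix list of the end are fixed. Each consists of $m$ copies of the empty word. The table stores

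$$
\mathbf H_v=f(P_vS_v)\ \text{ for inner } v,\qquad \mathbf M_e=f(P_uw_eS_v)\ \text{ for } e=(u,v).
$$

**Hypothesis.** Let $x$ follow the vertices $v_0,\dots,v_N$ and arcs $e_1,\dots,e_N$. Write $\mathbf H_i=\mathbf H_{v_i}$ and $\mathbf M_i=\mathbf M_{e_i}$. Fix $\mathbf c_0=\mathbf d_N=\mathbf 1/m$. For variables $\mathbf c_i\in\mathbb R^{|P_{v_i}|}$ and $\mathbf d_i\in\mathbb R^{|S_{v_i}|}$, $1\le i<N$, put

$$
\mathcal L_x(\mathbf c,\mathbf d)=\sum_{i=1}^{N}\mathbf c_{i-1}^T\mathbf M_i\mathbf d_i-\sum_{i=1}^{N-1}\mathbf c_i^T\mathbf H_i\mathbf d_i+\lambda\sum_{i=1}^{N-1}\left(\|\mathbf c_i\|^2-\|\mathbf d_i\|^2\right).
$$

Its stationarity equations are

$$
2\lambda\mathbf c_i+\mathbf M_{i+1}\mathbf d_{i+1}-\mathbf H_i\mathbf d_i=\mathbf 0,\qquad
2\lambda\mathbf d_i-\mathbf M_i^T\mathbf c_{i-1}+\mathbf H_i^T\mathbf c_i=\mathbf 0 .
$$

The matrix of this system is block tridiagonal and equals $2\lambda\mathbf I$ plus a skew-symmetric matrix. All its principal submatrices are thus invertible. When the lists have length at most $m$, block elimination finds the unique solution in $O(Nm^3)$ operations. Since $\mathcal L_x$ is convex in $\mathbf c$ and concave in $\mathbf d$, the solution is a saddle point. We predict its value:

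$$
h(x)=\min_{\mathbf c}\max_{\mathbf d}\mathcal L_x(\mathbf c,\mathbf d)=\max_{\mathbf d}\min_{\mathbf c}\mathcal L_x(\mathbf c,\mathbf d). \tag{1}
$$

With $\lambda=0$ and invertible $\mathbf H_i$, the stationary value would be the classical product $\mathbf c_0^T\mathbf M_1\mathbf H_1^{-1}\mathbf M_2\cdots\mathbf M_N\mathbf d_N$. The advantage of (1) is that any choice of $\mathbf c$ bounds it from above and any choice of $\mathbf d$ bounds it from below. The analysis can choose these vectors separately at each position, so that errors add up and do not multiply.

**Scores and potential.** Split $x=p_is_i$ at level $k(v_i)$. Let $\mathbf a_i=f(p_iS_{v_i})$ for $i\ge1$ and $\mathbf b_i=f(P_{v_i}s_i)$ for $i<N$. For $1\le i<N$, the prefix and suffix scores of $x$ are

$$
\rho_i=\mathrm{sc}\big((\mathbf a_i,\mathbf a_{i+1});[\mathbf H_i\ \ \mathbf M_{i+1}]\big),\qquad
\kappa_i=\mathrm{sc}\big((\mathbf b_i,\mathbf b_{i-1});[\mathbf H_i^T\ \ \mathbf M_i^T]\big).
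$$

Every inner vertex $v$ has one *block* for each incident arc $e$. The block is $[\mathbf H_v\ \ \mathbf M_e]$ if $e$ leaves $v$, and $\mathbf H_v$ stacked on $\mathbf M_e$ if $e$ enters $v$. The potential $\Phi$ is the product of the volumes of all blocks.

> **Algorithm 1: Saddle-Point Interpolation under Bounded Deterministic Noise**
>
> **Input:** $r$, $\epsilon$, and the two oracles.
>
> **Initialize:** Set $m=36r$ and choose $\lambda$ with $\sqrt{72m}\,\epsilon\le\lambda\le51\sqrt r\,\epsilon$. All lists at inner vertices are empty.
>
> 1. Submit the hypothesis (1). If it is accepted, stop.
> 2. For the counterexample $x$, query all $\mathbf a_i,\mathbf b_i$ and compute the scores.
> 3. (a) If some $\rho_i>1$, append $p_i$ to $P_{v_i}$ for one such $i$.
>    (b) Otherwise, append $s_i$ to $S_{v_i}$ for one $i$ with $\kappa_i>1$.
> 4. Query the new table entries. If the list now has $m+1$ words, delete the one whose removal leaves $\Phi$ largest. Return to Step 1.
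>
> **Output:** The table and its hypothesis $h$.

#### 3.1.1 Recovery Guarantee

**Theorem 1 (Uniform Recovery under Bounded Noise).** *Let $f$ be uniformly $(r,\epsilon)$-low-rank, and let the teacher's tolerance be*

$$
\tau=51\,(2\lceil\log_2q\rceil-1)\,n\sqrt r\,\epsilon .
$$

*Then Algorithm 1 stops after $O(nqr\log(2/\epsilon))$ equivalence queries, with $|h(x)-f(x)|\le\tau$ for all $x\in\Sigma^n$. Each counterexample is processed with $O(nr\log q)$ membership queries and $O(nr^3\log q)$ arithmetic operations. The table holds $O(nqr^2)$ values of $f$.*

*Proof of Theorem 1.* We begin by bounding the prediction error in terms of the scores. This step makes no assumption on $f$.

**Lemma 2.** *For every routing graph, table, $\lambda>0$ and string $x$,*

$$
-\lambda\Big(\frac1{2m}+\sum_{i=1}^{N-1}\kappa_i\Big)\ \le\ h(x)-f(x)\ \le\ \lambda\Big(\frac1{2m}+\sum_{i=1}^{N-1}\rho_i\Big).
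$$

*Proof.* For $1\le i<N$, let $\mathbf c_i$ attain the minimum that defines $\rho_i$. Define the residuals

$$
\boldsymbol\xi_i=\mathbf H_i^T\mathbf c_i-\mathbf a_i\quad(1\le i<N),\qquad
\boldsymbol\zeta_i=\mathbf M_{i+1}^T\mathbf c_i-\mathbf a_{i+1}\quad(0\le i<N).
$$

Then $\rho_i=\|\mathbf c_i\|^2+\lambda^{-2}(\|\boldsymbol\xi_i\|^2+\|\boldsymbol\zeta_i\|^2)$. Every row of $\mathbf M_1$ equals $\mathbf a_1^T$, so $\boldsymbol\zeta_0=\mathbf 0$. Also $\mathbf a_N=f(x)\mathbf 1$, so $\mathbf a_N^T\mathbf d_N=f(x)$. For $i<N$, the terms $\mathbf a_i^T\mathbf d_i$ cancel between the first two sums of $\mathcal L_x$. Hence, for every $\mathbf d$,

$$
\mathcal L_x(\mathbf c,\mathbf d)=f(x)+\boldsymbol\zeta_{N-1}^T\mathbf d_N+\sum_{i=1}^{N-1}\Big[(\boldsymbol\zeta_{i-1}-\boldsymbol\xi_i)^T\mathbf d_i-\lambda\|\mathbf d_i\|^2+\lambda\|\mathbf c_i\|^2\Big].
$$

Completing squares gives

$$
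(\boldsymbol\zeta_{i-1}-\boldsymbol\xi_i)^T\mathbf d_i-\lambda\|\mathbf d_i\|^2\le\frac{\|\boldsymbol\zeta_{i-1}\|^2+\|\boldsymbol\xi_i\|^2}{2\lambda},\qquad
\boldsymbol\zeta_{N-1}^T\mathbf d_N\le\frac{\|\boldsymbol\zeta_{N-1}\|^2}{2\lambda}+\frac{\lambda}{2m}.
$$

Therefore

$$
h(x)\le\max_{\mathbf d}\mathcal L_x(\mathbf c,\mathbf d)\le f(x)+\frac\lambda{2m}+\sum_{i=1}^{N-1}\Big[\lambda\|\mathbf c_i\|^2+\frac{\|\boldsymbol\xi_i\|^2+\|\boldsymbol\zeta_i\|^2}{2\lambda}\Big],
$$

and the $i$-th bracket is at most $\lambda\rho_i$.

For the lower bound, let $\mathbf d_i$ attain $\kappa_i$ for $1\le i<N$. Put $\boldsymbol\xi_i'=\mathbf H_i\mathbf d_i-\mathbf b_i$ and $\boldsymbol\zeta_i'=\mathbf M_i\mathbf d_i-\mathbf b_{i-1}$. Now $\boldsymbol\zeta'_N=\mathbf 0$ and $\mathbf c_0^T\mathbf b_0=f(x)$. For every $\mathbf c$,

$$
\mathcal L_x(\mathbf c,\mathbf d)=f(x)+\mathbf c_0^T\boldsymbol\zeta_1'+\sum_{i=1}^{N-1}\Big[\mathbf c_i^T(\boldsymbol\zeta'_{i+1}-\boldsymbol\xi'_i)+\lambda\|\mathbf c_i\|^2-\lambda\|\mathbf d_i\|^2\Big].
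$$

The same two inequalities with signs reversed show that this is at least $f(x)-\lambda/(2m)-\lambda\sum_i\kappa_i$. The max–min form of (1) completes the proof. ∎

A counterexample has error greater than $\tau\ge N\lambda$. By Lemma 2, one of its scores exceeds $1$, so Step 3 is always possible. Next we show that the gain from this insertion outweighs the loss from the deletion.

**Lemma 3.** *Each pass through Steps 2–4 multiplies $\Phi$ by at least $4/3$.*

*Proof.* Volume is invariant under transposition, so the two cases of Step 3 are symmetric. Suppose that $p_i$ is appended to $P_v$, where $v=v_i$. The block $[\mathbf H_i\ \ \mathbf M_{i+1}]$ gains the row $(\mathbf a_i,\mathbf a_{i+1})$. By Lemma 7(2), its volume is multiplied by $1+\rho_i>2$, and no other volume decreases. If there is no deletion, we are done.

Otherwise $P_v$ has $m+1$ words and every other list has at most $m$. The list $P_v$ indexes rows in at most six blocks: at most four at $v$, and one at the head of each arc leaving $v$. Each of its words contributes exactly one row to each of these blocks.

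Every block has at most $2m(m+1)$ entries. It is obtained from a single unfolding of $f$ by selecting rows and columns, possibly with repetition. It is therefore entrywise within $\epsilon$ of a matrix of rank at most $r$. By Lemma 7(4), its row leverages sum to at most $r+2m(m+1)\epsilon^2/\lambda^2$.

Averaging over the $m+1$ words, we find one whose leverages in these blocks have total at most

$$
\frac{6r}{m+1}+\frac{12m\epsilon^2}{\lambda^2}\le\frac16+\frac16=\frac13 .
$$

By Lemma 7(3) and the inequality $\prod_j(1-t_j)\ge1-\sum_jt_j$ for $t_j\in[0,1]$, deleting this word multiplies $\Phi$ by at least $2/3$. Step 4 does at least as well. ∎

It remains to bound $\Phi$. Between passes, a block has rank at most $m$ and at most $2m^2$ entries, all in $[-1,1]$. By Lemma 7(1), its volume is at most $(1+2m/\lambda^2)^m\le(1+\epsilon^{-2})^m$. There are at most $10nq$ blocks, so

$$
1\le\Phi\le(1+\epsilon^{-2})^{10nqm}.
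$$

Lemma 3 now limits the number of counterexamples to $10nqm\ln(1+\epsilon^{-2})/\ln(4/3)$. The algorithm thus stops, and it stops only with an accepted hypothesis.

Step 2 uses $O(Nm)$ queries and $O(Nm^3)$ operations. Step 4 uses $O(m)$ queries and the leverages of at most six blocks. The table consists of $O(nq)$ matrices with at most $m^2$ entries each. ∎

Theorem 1 has two immediate consequences. By Lemma 8, random strings from any distribution can replace the equivalence queries, and the error is then at most $\tau$ outside a set of small probability. Moreover, every tensor whose unfoldings are entrywise $\epsilon$-close to rank $r$ can be reconstructed from $O(nqr^2)$ of its entries, with maximum error $O(n\sqrt r\,\epsilon\log q)$.

Table 1 compares this with earlier bounds. Savostyanov [Sav14] analyzed cross interpolation on maximum-volume index sets, and Osinsky [Osi19] gave a bound without a condition number. Their output is a tensor train and ours is not. In exchange, our factor is polynomial and the entries are found by a polynomial-time query algorithm. The Frobenius-norm analysis of [QLG+22] and the guarantees for spectral learning [HKZ12, BM12] depend on the singular values of the sampled blocks.

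**Table 1:** Maximum error from noise of size $\epsilon$, for a binary alphabet. Here $\chi$ is a condition number.

| | Error | Output |
|---|---|---|
| Exact learning [BV96, BBB+00] | requires $\epsilon=0$ | automaton |
| Maximum volume [Sav14] | $(\chi r)^{O(\log n)}\epsilon$ | tensor train |
| Existence bound [Osi19] | $r^{O(\log n)}\epsilon$ | tensor train |
| Upper bound (ours) | $51\,n\sqrt r\,\epsilon$ | table with rule (1) |
| Lower bound for $Q$ queries (ours) | $\Omega\big(n\sqrt r\,\epsilon/\log^{3/2}(nQ)\big)$ | arbitrary |

Several ingredients come from other settings. Step 3 uses an admission rule from life-long subspace learning [BBV15, BZ16]: a noisy vector is stored only if its residual against the stored vectors exceeds a threshold tied to the noise. As in [BZ16], the residual is measured on a few coordinates. Counting admissions by volume appears in [CLV22]. Volume-increasing exchanges are standard in cross approximation [GT01] and experimental design [MSTX19], and ridge leverages are from [AM15, CMM17].

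### 3.2 Mean-Square Noise

We now allow noise that is small only on average, and ask for small average error. The lists can then be drawn at random, and all queries can be fixed before any answer is seen. The routing graph is the chain $0,1,\dots,n$ with $q$ parallel arcs per position, so $N=n$.

> **Algorithm 2: Saddle-Point Interpolation under Mean-Square Noise**
>
> **Input:** $r$, $\epsilon$, a sample size $m$, strings from $\mathcal D$, and the membership oracle.
>
> **Initialize:** Choose $\lambda$ with $m\epsilon\sqrt{q/r}\le\lambda\le2m\epsilon\sqrt{q/r}$.
>
> 1. Draw $x^1,\dots,x^m,y^1,\dots,y^m$ independently from $\mathcal D$.
> 2. Set $P_k=(x^i_{\le k})_{i\le m}$ and $S_k=(y^j_{>k})_{j\le m}$.
> 3. Query $f(x^i_{<k}\,\sigma\,y^j_{>k})$ for all $i,j\le m$, $1\le k\le n$ and $\sigma\in\Sigma$. These values fill the table.
>
> **Output:** The hypothesis (1) clipped to $[-1,1]$, denoted $\bar h$.

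#### 3.2.1 Upper Bound

**Theorem 4 (Average Recovery under Mean-Square Noise).** *Let $\mathcal D$ be any distribution, and let $f$ be $(r,\epsilon)$-low-rank in mean square. Algorithm 2 makes at most $nqm^2$ membership queries, and*

$$
\mathbb E\,|\bar h(z)-f(z)|\le16\,n\sqrt{qr}\,\epsilon+\frac{8nr}{m},
$$

*where the expectation is over the sample and an independent $z\sim\mathcal D$.*

*Proof of Theorem 4.* Let $\rho_k,\kappa_k$ be the scores of $z$. Both $\bar h$ and $f$ take values in $[-1,1]$, so Lemma 2 gives

$$
(\bar h(z)-f(z))_+\le\frac\lambda{2m}+\sum_{k=1}^{n-1}\min\{2,\lambda\rho_k\}. \tag{2}
$$

Fix $k$ and write $x^{m+1}=z$. Let $\mathbf A$ be the $(m+1)\times qm$ matrix

$$
\mathbf A_{i,(\sigma,j)}=f(x^i_{\le k}\,\sigma\,y^j_{>k+1}),
$$

and let $\psi$ be the score of its last row against its first $m$ rows.

Within these first $m$ rows, column $(y^j_{k+1},j)$ is column $j$ of $\mathbf H_k$, and column $(z_{k+1},j)$ is column $j$ of $\mathbf M_{k+1}$. The corresponding entries of the last row form $\mathbf a_k$ and $\mathbf a_{k+1}$. Each column of $\mathbf A$ is used at most twice in this way, so $\rho_k\le2\psi$.

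The inequality $\min\{1,\lambda\psi\}\le(\lambda+1)\psi/(1+\psi)$ follows by checking the cases $\lambda\psi\le1$ and $\lambda\psi>1$. With Lemma 7(3), it yields

$$
\min\{2,\lambda\rho_k\}\le2(\lambda+1)\,\mathrm{lev}_{m+1}(\mathbf A).
$$

Given the $y^j$, the rows of $\mathbf A$ are independent and identically distributed. They therefore have equal expected leverages. Replacing $f$ by $g_k$ in $\mathbf A$ gives a matrix $\mathbf G$ of rank at most $r$. For fixed $i,j$ and uniform $\sigma$, the string in entry $(i,(\sigma,j))$ has law $\mathcal D_{k+1}$. Thus $\mathbb E\|\mathbf A-\mathbf G\|_F^2\le(m+1)qm\epsilon^2$. By Lemma 7(4),

$$
\mathbb E\,\mathrm{lev}_{m+1}(\mathbf A)\le\frac r{m+1}+\frac{qm\epsilon^2}{\lambda^2}\le\frac{2r}m .
$$

Each term of the sum in (2) thus has expectation at most $4(\lambda+1)r/m\le8\sqrt{qr}\,\epsilon+4r/m$. Since $\lambda/(2m)\le\sqrt{qr}\,\epsilon$, we obtain

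$$
\mathbb E(\bar h(z)-f(z))_+\le8n\sqrt{qr}\,\epsilon+\frac{4nr}m .
$$

For the negative part, write $y^{m+1}=z$ and use the matrix with rows $j\le m+1$, columns $(i,\sigma)$, and entries $f(x^i_{<k}\,\sigma\,y^j_{>k})$. In its first $m$ rows, the columns $(i,x^i_k)$ form $\mathbf H_k^T$ and the columns $(i,z_k)$ form $\mathbf M_k^T$. Its strings have law $\mathcal D_k$, and replacing $f$ by $g_k$ again gives rank at most $r$. The same argument with $\kappa_k$ in place of $\rho_k$ gives the same bound. Adding the two bounds proves the theorem. ∎

The closest earlier work concerns language models. Liu and Moitra [LM25] learn low-rank distributions from conditional samples, using a convex program at each step to keep errors from compounding. Golowich, Liu and Shetty [GLS25] learn models of approximately low logit rank from logit queries. They tolerate an inverse-polynomial average error under distributions derived from the model itself. They also solve for the coefficients of all positions in one convex program and add test suffixes by a potential argument. We use both ideas.

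What is new here is the symmetric saddle-point form, which lets prefixes and suffixes each control one side of the error. It gives the sharp factor $n\sqrt r$, for arbitrary real targets and arbitrary distributions. The exchangeability bound on leverages is a standard device in regression [FW02].

#### 3.2.2 Lower Bound

We next show that $n\sqrt r$ is optimal up to logarithms. The hard targets are uniformly low-rank, so the bound applies to both noise models.

**Theorem 5 (Lower Bound on Amplification).** *Let $\Sigma=\{0,1\}$, $r\ge4$ and $Q\ge1$. Put $\ell=\lceil\log_2(4nQ)\rceil$, assume $n\ge2\ell$, and let*

$$
\theta=\min\Big\{1,\ \frac{n\sqrt r\,\epsilon}{16\,\ell^{3/2}}\Big\}.
$$

*There is a distribution $\mathcal D$ with the following property. For every randomized learner that knows $\mathcal D$ and makes at most $Q$ membership queries, some uniformly $(r,\epsilon)$-low-rank $f$ satisfies*

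$$
\Pr\big[\,|h(z)-f(z)|\ge\theta\,\big]\ge\frac38 ,
$$

*where the probability is over the learner and $z\sim\mathcal D$.*

*Proof.* Let $J=\lfloor n/(2\ell)\rfloor\ge n/(4\ell)$. Parse a string as $u_1v_1\cdots u_Jv_J$ with $u_j,v_j\in\{0,1\}^\ell$, ignoring any remaining bits. For $\varphi:\{0,1\}^\ell\to\{\pm1\}$, define

$$
f_\varphi(x)=\frac\theta J\sum_{j=1}^J\varphi(u_j)\,\mathbb 1[u_j=v_j].
$$

We first check that $f_\varphi$ is uniformly $(r,\epsilon)$-low-rank. Apply Lemma 9 to the subspace $\{u=v\}$ of $\mathbb F_2^{2\ell}$ with $t=r-2$. It gives an average $T(u,v)$ of $r-2$ parity functions, with $T=1$ when $u=v$ and $|T|\le4\sqrt{\ell/r}$ otherwise.

Fix a cut. The summands that depend only on the prefix contribute rank at most one in total, and so do those that depend only on the suffix. At most one summand $j$ straddles the cut. If $u_j$ lies entirely in the prefix, replace $\varphi(u_j)\mathbb 1[u_j=v_j]$ by $\varphi(u_j)T(u_j,v_j)$. Otherwise $v_j$ lies entirely in the suffix, and we use $\varphi(v_j)T(u_j,v_j)$.

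Each parity factors across the cut, so the resulting unfolding has rank at most $r$. The replacement changes $f_\varphi$ by at most

$$
\frac\theta J\cdot4\sqrt{\frac{\ell}{r}}\le\frac{16\,\theta\,\ell^{3/2}}{n\sqrt r}\le\epsilon .
$$

Let $\mathcal D$ choose a uniform $u$ and output $z_u=(uu)^J$, padded with zeros. Then $f_\varphi(z_u)=\theta\varphi(u)$. Choose $\varphi$ uniformly at random, and answer each query by revealing $\varphi(u_1),\dots,\varphi(u_J)$. This only helps the learner. At most $QJ\le2^\ell/4$ values are revealed, and the others remain independent uniform signs.

With probability at least $3/4$, the test point has an unrevealed value. In that case $|h(z_u)-\theta\varphi(u)|\ge\theta$ with probability at least $1/2$. Averaging over $\varphi$ gives the required target. ∎

The mean absolute error is at least $3\theta/8$, which matches Theorem 4. The bound also covers equivalence queries. By Lemma 8 with $\gamma=\delta=1/8$, a learner with $Q'$ queries of both kinds yields a distributional learner with $O(Q'\log(2Q'))$ membership queries and failure probability at most $1/4$. Hence Theorem 1 is optimal up to logarithms as well.

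These results give a sharp threshold. Suppose that $f:\{0,1\}^n\to[-1,1]$ is uniformly $(r,r^{-\nu})$-low-rank for every $r$. For fixed $\nu>1/2$, Theorem 1 learns $f$ to any tolerance $\tau$ in time $\mathrm{poly}(n,1/\tau)$. For $\nu=1/2$, use the construction above with $J=1$, $\ell=n/2$, $t=r$ and $\theta=1/(2\sqrt n)$. It shows that a tolerance below $\theta$ can require $2^{\Omega(n)}$ queries.

The low approximate rank of the identity matrix is also the source of the $\sqrt r$ amplification in misspecified linear bandits and reinforcement learning [DKWY20, LSW20]. The additional factor $n$ arises here because each cut sees only one of the $J$ hard summands.

#### 3.2.3 Extension to Targets Near a Single Automaton

The proof of Theorem 5 uses a different approximation at each cut. If one automaton $g$ is within $\epsilon$ of $f$ everywhere, no such query lower bound holds.

To see this, write $g$ as a left-orthogonal tensor train [Ose11]. All its factors have norm at most $1$, except the last, whose norm is at most $2q^{n/2}$. Rounding their entries to polynomially many bits changes $g$ by at most $\epsilon$. So a known family of $2^{\mathrm{poly}(n,q,r,\log(1/\epsilon))}$ candidates contains one within $2\epsilon$ of $f$. If the learner submits the pointwise median of the surviving candidates, each counterexample at tolerance $2\epsilon$ eliminates half of them.

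This learner takes exponential time, and we show that efficient learners cannot imitate it. We assume *pseudorandom functions in $\mathrm{NC}^1$*. These are keyed functions $F:\{0,1\}^\ell\to\{\pm1\}$, with fan-in-two circuits of depth $O(\log\ell)$, that no probabilistic polynomial-time oracle algorithm distinguishes from a random function with non-negligible advantage. They exist under the decisional Diffie–Hellman assumption [NR04].

**Theorem 6 (Computational Lower Bound).** *Assume that pseudorandom functions in $\mathrm{NC}^1$ exist. Fix $C>0$ and $\alpha,\beta\ge0$ with $\alpha<1$ or $\beta<1/2$. No distributional learner running in time $\mathrm{poly}(n,r,1/\epsilon)$ achieves*

$$
\Pr\big[\,|h(z)-f(z)|>Cn^\alpha r^\beta\epsilon\,\big]\le\frac14
$$

*for every $\mathcal D$ and every $f:\{0,1\}^n\to[-1,1]$ that is everywhere within $\epsilon$ of one $r$-state weighted automaton. Consequently, no polynomial-time learner with membership and equivalence queries achieves amplification $Cn^\alpha r^\beta$.*

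*Proof.* By Barrington's theorem [Bar89], a fan-in-two circuit of depth $d$ has a width-5 branching program of length at most $4^d$. After padding, $F$ therefore has such a program of length $\Lambda=\mathrm{poly}(\ell)$, with $\Lambda$ independent of the key.

A *segment* is a word of $b=\ell\Lambda$ bits, viewed as $\Lambda$ pieces of length $\ell$. It is *valid* if all its pieces are equal. The valid segments form a subspace $V$ of $\mathbb F_2^b$. Let $B(y)\in\{\pm1\}$ be the output of the program when its $i$-th instruction reads from the $i$-th piece of the segment $y$. Then $B$ is computed in one pass with width five, and $B(u\cdots u)=F(u)$.

Let $J\ge1$ and $\mu\ge2$ be integers, to be chosen below. Draw $T$ from Lemma 9 for the subspace $V$, with $t=4b\mu^2$. With probability at least $1-2e^{-b}$, we have $|T|\le1/\mu$ outside $V$. On strings $x=y_1\cdots y_J$ of $J$ segments, define

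$$
g(x)=\frac1J\sum_{j=1}^JB(y_j)\prod_{j'=1}^JT(y_{j'}),\qquad
f(x)=\frac1J\sum_{j:\,y_j\in V}B(y_j)\prod_{j'=1}^JT(y_{j'}).
$$

Clearly $|f|\le1$, and $f=g$ when all segments are valid. If $s\ge1$ segments are invalid, then

$$
|f(x)-g(x)|\le\frac{s\mu^{-s}}J\le\frac1{\mu J}.
$$

The function $g$ is computed by an automaton with $7bt$ states. A state records the position in the current segment, the index of one of the $t$ parities, and a mode. The mode is "before", "after", or one of the five program states. The initial mode is "before", and the weights are as follows.

- At the start of each segment, the automaton branches to every parity index with weight $1/t$. While reading the segment, it multiplies by the signs of that parity.
- At the start of a segment, mode "before" either persists or enters the initial program state, each with weight $1$.
- At the end of a segment in which the program ran, the automaton multiplies by its output and moves to "after".
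- The final weight is $1/J$ in mode "after" and $0$ otherwise.

Branchings at the start of a segment are absorbed into the preceding transition or the initial vector. Summing over paths gives $g$.

The parameters are thus $n=bJ$, $r=28b^2\mu^2$ and $\epsilon=1/(\mu J)$, and

$$
Cn^\alpha r^\beta\epsilon=C\,28^\beta\,b^{\alpha+2\beta}\,J^{\alpha-1}\mu^{2\beta-1}.
$$

If $\alpha<1$, take $\mu=2$ and let $J$ be a large fixed power of $b$. Otherwise $\beta<1/2$, and we take $J=1$ and let $\mu$ be a large fixed power of $b$. In both cases this quantity is below $1$ for large $\ell$, and $n,r,1/\epsilon$ are polynomial in $\ell$.

Let $\mathcal D$ output $z_u$, the word $u$ repeated $\Lambda J$ times, for uniform $u\in\{0,1\}^\ell$. Then $f(z_u)=F(u)$. Since $f$ involves $B$ only on valid segments, it can be evaluated from $T$ and at most $J$ oracle calls to $F$.

Suppose that the learner exists. Given an oracle $\varphi$, a distinguisher draws $T$ and runs the learner up to its time bound, answering queries with $\varphi$ in place of $F$. It then draws a fresh $u$, and accepts if the learner has output some $h$ with $|h(z_u)-\varphi(u)|<1$.

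For $\varphi=F$, it accepts with probability at least $3/4-2e^{-b}$. For a random $\varphi$, the value $\varphi(u)$ is independent of $h$ unless $u$ was queried. The acceptance probability is then at most $1/2+\mathrm{poly}(\ell)2^{-\ell}$, which contradicts pseudorandomness. The last claim of the theorem follows from Lemma 8 with $\gamma=\delta=1/8$. ∎

Feeding an automaton many copies of its input is due to Pitt and Warmuth [PW90]. Neutralizing membership queries with a validity check is due to Angluin and Kharitonov [AK95]. In our construction the check is approximate and the noise hides its error. Multiplying the checks of all segments ensures that tampering with several segments reveals no larger a signal than tampering with one. This is what produces the full factor $n$.

## 4 Conclusions

We have shown that weighted automata and tensor trains can be learned from noisy queries in polynomial time without any conditioning assumption. Over a binary alphabet the noise is amplified by $O(n\sqrt r)$, for both bounded and mean-square noise. This factor is optimal up to logarithms for targets of low approximate rank. Under a cryptographic assumption, its exponents are also optimal for efficient learning of targets near a single automaton. Our hypotheses are not automata, and we do not know whether polynomial amplification can be achieved efficiently when the output must be an automaton of polynomial size. The best dependence on the alphabet size also remains open.

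## References

[AK95] D. Angluin and M. Kharitonov. When won't membership queries help? *JCSS*, 1995.

[AM15] A. El Alaoui and M. Mahoney. Fast randomized kernel ridge regression with statistical guarantees. *NeurIPS*, 2015.

[Ang87] D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 1987.

[Bar89] D. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *JCSS*, 1989.

[BBB+00] A. Beimel, F. Bergadano, N. Bshouty, E. Kushilevitz and S. Varricchio. Learning functions represented as multiplicity automata. *JACM*, 2000.

[BBV15] M.-F. Balcan, A. Blum and S. Vempala. Efficient representations for lifelong learning and autoencoding. *COLT*, 2015.

[BM12] B. Balle and M. Mohri. Spectral learning of general weighted automata via constrained matrix completion. *NeurIPS*, 2012.

[BV96] F. Bergadano and S. Varricchio. Learning behaviors of automata from multiplicity and equivalence queries. *SIAM J. Computing*, 1996.

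[BZ16] M.-F. Balcan and H. Zhang. Noise-tolerant life-long matrix completion via adaptive sampling. *NeurIPS*, 2016.

[CLV22] X. Cao, W. Liu and S. Vempala. Provable lifelong learning of representations. *AISTATS*, 2022.

[CMM17] M. Cohen, C. Musco and C. Musco. Input sparsity time low-rank approximation via ridge leverage score sampling. *SODA*, 2017.

[DKWY20] S. Du, S. Kakade, R. Wang and L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*, 2020.

[FW02] J. Forster and M. Warmuth. Relative expected instantaneous loss bounds. *JCSS*, 2002.

[GLS25] N. Golowich, A. Liu and A. Shetty. Provably learning from modern language models via low logit rank. arXiv preprint, 2025.

[GT01] S. Goreinov and E. Tyrtyshnikov. The maximal-volume concept in approximation by low-rank matrices. *Contemporary Mathematics*, 2001.

[HKZ12] D. Hsu, S. Kakade and T. Zhang. A spectral algorithm for learning hidden Markov models. *JCSS*, 2012.

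[LM25] A. Liu and A. Moitra. Model stealing for any low-rank language model. *STOC*, 2025.

[LSW20] T. Lattimore, C. Szepesvári and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.

[MSTX19] V. Madan, M. Singh, U. Tantipongpipat and W. Xie. Combinatorial algorithms for optimal design. *COLT*, 2019.

[NN93] J. Naor and M. Naor. Small-bias probability spaces: efficient constructions and applications. *SIAM J. Computing*, 1993.

[NR04] M. Naor and O. Reingold. Number-theoretic constructions of efficient pseudo-random functions. *JACM*, 2004.

[Ose11] I. Oseledets. Tensor-train decomposition. *SIAM J. Scientific Computing*, 2011.

[Osi19] A. Osinsky. Tensor trains approximation estimates in the Chebyshev norm. *Computational Mathematics and Mathematical Physics*, 2019.

[OT10] I. Oseledets and E. Tyrtyshnikov. TT-cross approximation for multidimensional arrays. *Linear Algebra and its Applications*, 2010.

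[OWSH20] T. Okudono, M. Waga, T. Sekiyama and I. Hasuo. Weighted automata extraction from recurrent neural networks via regression on state spaces. *AAAI*, 2020.

[PW90] L. Pitt and M. Warmuth. Prediction-preserving reducibility. *JCSS*, 1990.

[QLG+22] Z. Qin, A. Lidiak, Z. Gong, G. Tang, M. Wakin and Z. Zhu. Error analysis of tensor-train cross approximation. *NeurIPS*, 2022.

[Sav14] D. Savostyanov. Quasioptimality of maximum-volume cross interpolation of tensors. *Linear Algebra and its Applications*, 2014.

[WGY19] G. Weiss, Y. Goldberg and E. Yahav. Learning deterministic weighted automata with queries and counterexamples. *NeurIPS*, 2019.

## A Facts on Regularized Volumes

**Lemma 7.** *For every real matrix $\mathbf A$ and $\lambda>0$:*

1. *$\mathrm{vol}(\mathbf A)=\mathrm{vol}(\mathbf A^T)\ge1$. If $\operatorname{rank}\mathbf A\le m$, then $\mathrm{vol}(\mathbf A)\le\big(1+\|\mathbf A\|_F^2/(m\lambda^2)\big)^m$.*
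2. *Appending a row $\mathbf a$ multiplies the volume by $1+\mathrm{sc}(\mathbf a;\mathbf A)$.*
3. *Deleting row $j$ multiplies the volume by $1-\mathrm{lev}_j(\mathbf A)$. Moreover, $\mathrm{lev}_j(\mathbf A)=\psi/(1+\psi)$, where $\psi$ is the score of row $j$ against the other rows.*
4. *For every $\mathbf G$ of rank at most $r$, $\ \sum_j\mathrm{lev}_j(\mathbf A)\le r+\|\mathbf A-\mathbf G\|_F^2/\lambda^2$.*

*Proof.* Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $\mathbf A$. Then $\mathrm{vol}(\mathbf A)=\prod_i(1+\sigma_i^2/\lambda^2)$, and Fact 1 follows from the AM–GM inequality.

Put $\mathbf W=(\lambda^2\mathbf I+\mathbf A^T\mathbf A)^{-1}$. The minimum defining the score is attained at $\mathbf c=\mathbf A\mathbf W\mathbf a$ and equals $\mathbf a^T\mathbf W\mathbf a$. The identity

$$
\det(\mathbf W^{-1}\pm\mathbf a\mathbf a^T)=\det(\mathbf W^{-1})\,(1\pm\mathbf a^T\mathbf W\mathbf a)
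$$

gives Fact 2 and the first part of Fact 3. Deleting a row and appending it again restores the volume, so $(1-\mathrm{lev}_j)(1+\psi)=1$.

Finally,

$$
\sum_j\mathrm{lev}_j(\mathbf A)=\sum_i\frac{\sigma_i^2}{\sigma_i^2+\lambda^2}\le r+\lambda^{-2}\sum_{i>r}\sigma_i^2 .
$$

The last sum is at most $\|\mathbf A-\mathbf G\|_F^2$ by the Eckart–Young theorem. ∎

## B From Equivalence Queries to Random Strings

**Lemma 8 ([Ang87]).** *Suppose that a learner always reaches an accepted hypothesis within $R$ equivalence queries at tolerance $\tau$, and let $\gamma,\delta\in(0,1)$. For any $\mathcal D$, these queries can be replaced by at most $R\lceil\gamma^{-1}\ln(R/\delta)\rceil$ random strings and as many membership queries. With probability at least $1-\delta$, the output satisfies $\Pr_{z\sim\mathcal D}[|h(z)-f(z)|>\tau]\le\gamma$.*

*Proof.* For each submitted $h$, draw $\lceil\gamma^{-1}\ln(R/\delta)\rceil$ fresh strings and query their values. Return one with error above $\tau$ if there is one, and otherwise output $h$. Every returned string is a legal counterexample, so the simulation ends within $R$ submissions. A hypothesis that violates the conclusion passes its test with probability at most $\delta/R$. A union bound finishes the proof. ∎

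## C A Concentration Result

The following is the probabilistic construction of a small-bias test [NN93].

**Lemma 9.** *Let $V$ be a subspace of $\mathbb F_2^b$, where $b\ge1$. Draw $a_1,\dots,a_t$ independently and uniformly from $V^\perp$, and let $T(y)=\frac1t\sum_{i=1}^t(-1)^{a_i\cdot y}$. Then $|T|\le1$ everywhere and $T=1$ on $V$. With probability at least $1-2e^{-b}>0$, we have $|T(y)|\le2\sqrt{b/t}$ for all $y\notin V$.*

*Proof.* The first two claims are immediate. For $y\notin V$, the summands are independent uniform signs. Hoeffding's inequality gives $\Pr[|T(y)|>2\sqrt{b/t}]\le2e^{-2b}$. A union bound over at most $2^b\le e^b$ words completes the proof. ∎
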